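# Lower Bounds Matching Power Sums for Width in High-Dimensional Dynamic Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic streaming algorithms of Andoni and Nguyen [SODA 2012] for the width, and of Chan [SoCG 2016] for ε-kernels, replace a maximum by a sum of $p$-th powers. For $n$ points in dimension $d$, such a sum loses a factor $n^{1/p}$ and takes about $d^p$ counters. We show that in high dimensions no deterministic algorithm has a better space exponent, and that for directional queries randomization exactly halves it.

Let $p$ be a fixed even integer and let $(\log n)^{\omega(1)}\le d\le n^{o(1)}$. Consider one pass over a polynomial-length stream that ends with at most $n$ distinct points of $[n^2]^d$. Approximating the width within a factor $O(n^{1/p})$ takes $d^{p\pm o(1)}$ bits deterministically. Approximating the width along a query direction takes $d^{p\pm o(1)}$ bits deterministically and $d^{p/2\pm o(1)}$ bits with randomization. In the same setting, for every fixed integer $T$, a kernel with factor $(\sqrt d/\log^3 n)^T$ that tolerates $k$ outliers takes $k(n/k)^{1/T}n^{\pm o(1)}$ bits. These are bounds on space; query time is unrestricted.

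**Keywords and phrases** coresets, turnstile streams, lower bounds, polynomial method, outliers

## 1 Introduction

For a finite set $S\subset\mathbb R^d$ and a vector $\xi$, write $w(S,\xi)=\max_{x\in S}\xi\cdot x-\min_{x\in S}\xi\cdot x$. Minimizing over unit vectors gives the *width* of $S$. A *kernel with factor $\alpha$* is a subset $Q\subset S$ with $w(Q,\xi)\ge w(S,\xi)/\alpha$ for every $\xi$. The case $\alpha=1/(1-\varepsilon)$ is the ε-kernel of Agarwal, Har-Peled, and Varadarajan [1].

We study these objects in one pass over a stream of insertions and deletions of points of $[U]^d$, where $[U]=\{0,\dots,U-1\}$. Only points that are present may be deleted. During the stream, a point may have several copies and more than $n$ points may be present. At the end, when the query is made, there is a set $S$ of at most $n$ *distinct* points. Space means the number of bits kept between updates. Randomized algorithms may err with probability $1/3$, and logarithms are to base 2.

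**Power sums.** Andoni and Nguyen [5] observed that for even $p$, the polynomial $\sum_{x\in S}(\xi\cdot x-c)^p$ in $(\xi,c)$ is easy to maintain under deletions. It has $\binom{d+p}{p}$ coefficients and determines every $w(S,\xi)$ within a factor $n^{1/p}$. Chan [7] combined such polynomials with random sampling to recover actual points, obtaining ε-kernels and their variant with outliers. Both papers take $d$ constant and $p$ polylogarithmic.

When $d$ grows, only a constant $p$ keeps the number of coefficients polynomial in $d$, and the factor becomes a power of $n$. One might hope for a much better method. Indeed, without deletions, Woodruff and Yasuda [16] achieve factor $O(\sqrt{d\log n})$ deterministically with $O(d^2\log^2n)$ bits, for $U=n^{O(1)}$.

**Earlier lower bounds.** Agarwal and Sharathkumar [3] proved that the width is hard to approximate within $d^{1/3}/8$. Woodruff and Yasuda [16] showed that directional queries need $\Omega(n)$ bits for factors below a constant times $\sqrt{d/\log n}$. Li, Wang, and Woodruff [13] showed that estimating the $p$-th power sum itself within a constant factor needs about $d^{p/2}$ bits. These arguments use no deletions, so they cannot reach factors much beyond $\sqrt d$.

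With deletions, polynomial lower bounds were recently found for the diameter [11, 15]. They use streams of unbounded length, and the Euclidean bound $n^{\tilde\Omega(1/\alpha^2)}$ is trivial once $\alpha\ge\sqrt{\log n}$.

**Our results.** Suppose that $(\log n)^{\omega(1)}\le d\le n^{o(1)}$, that $U=n^2$, and that $p$ is a fixed even integer. The number of bits needed for factor $O(n^{1/p})$ is as follows (Corollary 11).

| | deterministic | randomized |
|---|---|---|
| width along a query direction | $d^{p\pm o(1)}$ | $d^{p/2\pm o(1)}$ |
| width | $d^{p\pm o(1)}$ | between $d^{p/2-o(1)}$ and $d^{p/2+4+o(1)}$ |

Thus the plain power sum has the best exponent among all deterministic algorithms, whether or not they are linear sketches. The lower bounds need only streams of polynomial length.

The randomized lower bound hides one extreme point behind a tree of less extreme points (Theorem 5). Each level of the tree gains almost $\sqrt d$ in the approximation factor. The branching factor exceeds the memory size by only a logarithmic factor, however deep the tree is, and this makes the exponent sharp.

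Against a deterministic algorithm we go further (Theorem 7). Using collisions in its memory, we replace the leaves of the tree by roughly the square root of their number. This doubles the exponent.

**Outliers.** Let $w_{a,b}(S,\xi)$ be the $a$-th largest value of $\xi\cdot x$ on $S$ minus the $b$-th smallest. Following Agarwal, Har-Peled, and Yu [2], call $Q\subset S$ a *$k$-robust kernel with factor $\alpha$* if either $Q=S$, or $|Q|\ge2k$ and $w_{a,b}(Q,\xi)\ge w_{a,b}(S,\xi)/\alpha$ for all $\xi$ and all $a,b\le k$.

Chan handles outliers by running $O(k)$ copies of his structure. In the range of $d$ and $U$ above, the true cost can be sublinear in $k$. For a fixed integer $T$ and factor $(\sqrt d/\log^3n)^T$, it is $k^{1-1/T}n^{1/T\pm o(1)}$ bits (Corollary 13).

**Scope.** Our lower bounds require $d\ge\log^6n$, so they do not address the logarithmic factors of [5, 7] in constant dimension. They hold for all real $p\ge2$, but we match them only for even $p$. Our randomized upper bounds need the final points to be distinct, and we extract kernels by an exhaustive search that takes exponential time.

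## 2 Hiding an Extreme Point

One construction will serve for both of the following problems.

▶ **Problem 1.** *After the stream, given $\xi\in(\pm[U])^d$, return a number between $w(S,\xi)/\alpha$ and $w(S,\xi)$.*

▶ **Problem 2.** *After the stream, return a number between $w/\alpha$ and $w$, where $w$ is the width of $S$.*

### 2.1 What Deletions Can Reveal

Suppose that Alice inserts a random subset of a ground set $X$ and hands the memory to Bob. Bob wants to know whether a point $v$ was inserted. He is told which points outside $L\cup\{v\}$ were inserted, so he can delete them. If $L$ lies in a thin slab far from $v$, the algorithm answers his question. We want a small set $L$ for which the memory cannot contain this answer.

To measure what it contains, let $(A_x)_{x\in X}$ be independent random variables, and let $M$ be a function of them with at most $2^s$ values. For $C,L\subset X$, define
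$$F(L)=H(M\mid A_{X\setminus L}),\qquad F(C\mid L)=F(C\cup L)-F(L).$$
Entropy functions of this kind are standard in index coding; see [6]. We have $0\le F\le s$. For $x\notin L$, independence gives
$$F(\{x\}\mid L)=I\big(A_x\,;\,M,A_{X\setminus(L\cup\{x\})}\big).\tag{1}$$
The right side is nonnegative and cannot increase as $L$ grows. Hence $F$ is monotone and submodular. In particular, $F(C\mid L)$ is nonincreasing in $L$ and subadditive in $C$.

▶ **Lemma 1.** *For any sets $C_1,\dots,C_N\subset X$, we have $\sum_i F\big(C_i\mid\bigcup_{i'\ne i}C_{i'}\big)\le s$.*

**Proof.** The $i$-th term is at most $F(C_i\mid\bigcup_{i'<i}C_{i'})$, and these bounds telescope. ◀

For a first example, take $N\gg s$ nearly orthogonal vectors. By the lemma, a random one is hidden by the others, and along its own direction it exceeds them by a factor of almost $\sqrt d$. To get a larger factor, we must hide the others behind still lower points, and repeat.

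The difficulty is that these points have different heights and must be lowered by different amounts. Applying Lemma 1 to each point separately would lose too much. However, the lemma does not depend on the sizes of the $C_i$. We will arrange that only $O(\log N)$ different amounts occur at each level, and hide all points that need the same amount together.

### 2.2 A Hard Instance via Chinese Remainders

Throughout Section 2, $n$ is sufficiently large, $T\ge1$ is an integer, and
$$\log^6n\le d\le n/4,\qquad\gamma=\sqrt d/\log^3n,\qquad1\le\alpha\le\gamma^T,\qquad U\ge d^{T+2}.\tag{2}$$
The construction has one more parameter, an integer $N\ge16$ with $N^T\le n^2$. Set $\ell=\lceil\log N\rceil$ and $g=\lceil2\gamma\rceil$. Note that $T\ell\le4\log n$ and $2\le g\le\sqrt d$.

**One level.** Let $\Pi$ consist of the first $g\ell^2$ primes greater than $\ell$. Give each $q\in\Pi$ a class $\kappa(q)\in\{0,\dots,\ell\}$. For each $j\in[\ell]$, exactly $(\ell-1-j)g$ primes get class $j$. The remaining primes get class $\ell$.

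Let
$$B=\{-\ell N,\dots,2\ell N-1\}\times[N],\qquad V=[\ell N]\times[N]\subset B.$$
The *residue* of $(a,b)\in B$ at $q$ is $(a+\kappa(q)b)\bmod q$. Let $\mathrm{agr}(u,v)$ be the number of primes in $\Pi$ at which $u$ and $v$ have the same residue.

For $v=(a,b)\in V$ and $j\in[\ell]$, the *line of type $j$* through $v$ is
$$\Lambda_j(v)=\{(a+j(b-b'),\,b'):b'\in[N]\}\subset B.$$
It depends only on $a+jb\in[2\ell N]$, so there are at most $2\ell N$ lines of each type.

Take $u\in\Lambda_j(v)\setminus\{v\}$, with second coordinate $b'$. The residues of $u$ and $v$ at $q$ differ by $(\kappa(q)-j)(b'-b)$ modulo $q$. They agree at every prime of class $j$. At any other prime they agree only if $q$ divides $b'-b$, because $q>\ell$. Since $0<|b'-b|<2^\ell$, fewer than $\ell$ primes divide it. Therefore
$$\mathrm{agr}(u,v)=(\ell-1-j)g+j'\qquad\text{for some }j'\in[\ell].\tag{3}$$

**The tree.** The ground set is $X=B^T$, and we call its elements *labels*. Its size is $(3\ell N^2)^T\le N^{3T}$. Each $v=(v_1,\dots,v_T)\in V^T$ is the root of a tree of labels, defined as follows.

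- The root has level 0 and type 0.
- A node at level $t-1$ has the form $(x_1,\dots,x_{t-1},v_t,\dots,v_T)$. If it has type $j$, its children are obtained by replacing $v_t$ with each $u\in\Lambda_j(v_t)\setminus\{v_t\}$.
- The type of such a child is the number $j'$ in (3) for the pair $u,v_t$.

Let $L_t$ be the set of nodes at level $t$, and let $L(v)=L_T$ be the set of leaves. There are $(N-1)^T$ leaves, and $v$ is not one of them. Define the *height* of a label by
$$h_v(x)=\sum_{t=1}^Tg^{T-t}\,\mathrm{agr}(x_t,v_t)-h_0,\qquad h_0=(\ell-1)\sum_{t=1}^Tg^t.$$

▶ **Lemma 2.** *Every leaf has height in $[0,\ell-1]$. The root has a height $h^*$, independent of $v$, with $\ell g^T\le h^*\le2\ell^2g^T$.*

**Proof.** Let $j_0=0,j_1,\dots,j_T$ be the types along the path to a leaf. By (3), its height is
$$\sum_{t=1}^T\big(g^{T-t}j_t-g^{T-t+1}j_{t-1}\big)=j_T.$$
Since $\mathrm{agr}(v_t,v_t)=g\ell^2$, the root has height $(\ell^2-\ell+1)\sum_{t=1}^Tg^t$. ◀

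▶ **Lemma 3.** *Let $F$ be as in Section 2.1. For a uniformly random $v\in V^T$,*
$$\mathbb E_v\,F(\{v\}\mid L(v))\le2T\ell s/N.$$

**Proof.** Fix a level $t\ge1$, a type $j$, and all $v_i$ with $i\ne t$. Let $P$ be the set of prefixes $(x_1,\dots,x_{t-1})$ of the type-$j$ nodes at level $t-1$. This set does not depend on $v_t$. For $u\in B$, put
$$C(u)=P\times\{(u,v_{t+1},\dots,v_T)\}.$$
The type-$j$ nodes at level $t-1$ form the set $C(v_t)$. Their children form the union of the sets $C(u)$ over $u\in\Lambda_j(v_t)\setminus\{v_t\}$, and this union is contained in $L_t$.

Applying Lemma 1 to each of the at most $2\ell N$ lines of type $j$ gives
$$\sum_{v_t\in V}F(C(v_t)\mid L_t)\le2\ell Ns.$$
Since $|V|=\ell N^2$, the average term is at most $2s/N$. Subadditivity over the $\ell$ types yields $\mathbb E_vF(L_{t-1}\mid L_t)\le2\ell s/N$. Finally,
$$F(L_0\mid L_T)\le\sum_{t=1}^TF(L_{t-1}\mid L_t\cup\dots\cup L_T)\le\sum_{t=1}^TF(L_{t-1}\mid L_t).\qquad◀$$

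**From labels to points.** We allow each label to be realized by several points, called its *twins*.

▶ **Lemma 4.** *We can assign $n$ twins in $[U]^d$ to every label, with all twins distinct, so that the following holds for every $v\in V^T$.*

*(a) The height $h_v$, applied to twins, extends to an affine function on $\mathbb R^d$ with gradient $\xi_v\in[U]^d$.*

*(b) There are $2(d-1)$ further points of $[U]^d$ at height 0, called anchors, with the following property. Let $S_0$ consist of the anchors and some twins of leaves. Let $S_1$ contain the anchors and a twin of $v$. Then $w(S_1,\xi_v)>\alpha\,w(S_0,\xi_v)$, and the width of $S_1$ is more than $\alpha$ times that of $S_0$.*

**Proof.** For each $t$ and each $q\in\Pi$, encode the residue of $x_t$ at $q$ by a standard basis vector of $\mathbb R^q$. The primes in $\Pi$ are $O(g\ell^2\log(g\ell))$. The number of coordinates used is therefore
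$$O(Tg^2\ell^4\log(g\ell))=O(g^2\log^5n)=O(d/\log n).$$
Append a binary name of $O(\log n)$ bits to make the twins distinct, and pad with zeros to dimension $d$. The last coordinate is then zero.

Agreements are inner products of these encodings. Writing points as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$, the height of a twin is thus $\theta\cdot x+y-h_0$, where $\theta$ depends on $v$ and has integer entries between 0 and $g^{T-1}$. This gives (a), with $\xi_v=(\theta,1)$.

Put $D=dh^*$. The anchors are $(\pm De_i,\,h_0\mp D\theta_i)$ for $i=1,\dots,d-1$. All coordinates have absolute value $O(d\ell^2g^{2T})=o(d^{T+2})$. Hence one translation, independent of $v$, moves everything into $[U]^d$. We do the remaining calculation before translating.

By Lemma 2, $w(S_0,\xi_v)<\ell$ and $w(S_1,\xi_v)\ge\ell g^T$. In particular, the width of $S_0$ is less than $\ell/\|\xi_v\|$.

Now write any unit vector as $\beta\xi_v+(\eta,0)$, and let $w$ be the extent of $S_1$ along it. Opposite anchors show that $\|\eta\|_\infty\le w/(2D)$. Comparing the twin of $v$ with the centroid $(0,h_0)$ of the anchors shows that $|\beta|h^*\le w+d\|\eta\|_\infty$. Consequently,
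$$1\le|\beta|\,\|\xi_v\|+\sqrt d\,\|\eta\|_\infty\le\frac{3w\|\xi_v\|}{2h^*}+\frac{w}{2h^*}\le\frac{2w\|\xi_v\|}{h^*}.$$
The width of $S_1$ is therefore at least $\ell g^T/(2\|\xi_v\|)$. Since $g^T/2\ge\alpha$, (b) follows. ◀

### 2.3 First Lower Bound: Randomized Algorithms

▶ **Theorem 5.** *Under (2), every randomized algorithm for Problem 1 or Problem 2 uses $\Omega(n^{1/T}/\log n)$ bits. This holds even if its random bits are stored for free, the stream has length $O(n^3)$, and no point is inserted twice.*

**Proof.** Take $N=\lfloor(n/2)^{1/T}\rfloor$. If $N<16$, the bound is trivial. Use one twin per label, let the $A_x$ be independent fair bits, and choose $v\in V^T$ uniformly. The stream has three phases:

1. Insert every $x$ with $A_x=1$.
2. Delete the inserted points outside $L(v)\cup\{v\}$.
3. Insert the anchors of $v$.

At most $N^T+2d\le n$ points remain. For Problem 1, the query is $\xi_v$. By Lemma 4, a correct answer determines $A_v$.

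Fix the algorithm's coins so that its error probability over $(A,v)$ is at most $1/3$. Let $M$ be its $s$-bit memory after phase 1. The answer is a function of $v$, $M$, and the bits outside $L(v)\cup\{v\}$. By (1) and Fano's inequality, $\mathbb E_vF(\{v\}\mid L(v))=\Omega(1)$. Lemma 3 now gives $s=\Omega(N/(T\ell))$. ◀

### 2.4 Second Lower Bound: Deterministic Algorithms

Against a deterministic algorithm, we may adapt the input to the way it uses its memory. The idea is easiest to see if the memory is a linear function of the vector of multiplicities. Then every leaf can be traded for a signed sum of $O(s)$ fixed leaves. For a random subset of $L(v)$, each resulting coefficient deviates from its mean by only about $\sqrt{|L(v)|}$. Two colliding inputs can therefore be replaced by two that differ in far fewer points.

The next lemma supplies enough linearity for an arbitrary algorithm. It belongs to a line of reductions from streaming to linear sketching [8, 12, 9, 10]. The device of inserting many independent batches and conditioning on the intermediate states is from Hosseini, Lovett, and Yaroslavtsev [9]. Jiang, Liu, and Yu [10] give reductions for polynomial-length streams. The form we need has a short direct proof.

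▶ **Lemma 6.** *Consider a deterministic algorithm with $s$ bits, a set $W$ of $m$ points, and $\delta\in(0,1)$. Put $r=2s+3$. There is a random vector $Z\in\mathbb Z_{\ge0}^W$ with the following properties, where $\Delta(z)$ denotes the total variation distance between $Z$ and $Z+z$.*

*(a) Every possible value of $Z$ is the multiplicity vector of an insertion-only stream of length $(m/\delta)^{O(1)}$, and all these streams lead to the same memory state.*

*(b) Among any $2^r$ distinct vectors in $\{0,1\}^W$, there are two whose difference $z$ satisfies $\Delta(z)\le\delta$.*

**Proof.** Insert $K$ batches, each in a fixed order, whose multiplicity vectors $Y_1,\dots,Y_K$ are independent and uniform in $[m]^W$. Condition on the most likely sequence of $K$ states at the ends of the batches.

After conditioning, the $Y_i$ are still independent. Each is uniform on the set $\mathcal A_i$ of batches that lead from the $(i-1)$-th state to the $i$-th. The densities $|\mathcal A_i|/m^m$ have product at least $2^{-sK}$, so at least half of them are at least $2^{-2s}$. Let $Z=\sum_iY_i$. Property (a) holds provided that $K=(m/\delta)^{O(1)}$.

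For (b), let $\mathcal G$ be a family of $2^r$ vectors. In each $\mathcal A_i$, choose a maximal matching of pairs of distinct vectors whose difference lies in $\mathcal G-\mathcal G$. The sums $y+u$, with $y$ unmatched and $u\in\mathcal G$, are distinct elements of $[m+1]^W$. Hence at most $(m+1)^m/2^r\le em^m/2^r$ vectors are unmatched. If $\mathcal A_i$ has density at least $2^{-2s}$, at least half of it is matched.

Let $P_i$ be the matched pair or unmatched singleton containing $Y_i$, and let $P=(P_1,\dots,P_K)$. The expected number of pairs among the $P_i$ is at least $K/4$. Moreover,
$$\sum_iI(Y_i;Z\mid P_i)\le\sum_iI(Y_i;Z\mid P)\le H(Z)\le m\log(Km).$$
The first inequality holds because the other components of $P$ are independent of $Y_i$. The second holds because the $Y_i$ are independent given $P$.

Thus, for some $i$ and some matched pair $\{y,y'\}$,
$$I(Y_i;Z\mid P_i=\{y,y'\})\le4m\log(Km)/K.$$
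Let $Z'=Z-Y_i$. By Pinsker's inequality, the total variation distance between $Z'+y$ and $Z'+y'$ is at most $\sqrt{8m\log(Km)/K}$. This is at most $\delta$ for a suitable $K=(m/\delta)^{O(1)}$. Adding an independent copy of $Y_i$ to both cannot increase the distance, so $\Delta(y-y')\le\delta$. ◀

Note that $\Delta(-z)=\Delta(z)$ and $\Delta(z+z')\le\Delta(z)+\Delta(z')$.

Call a nonzero $z\in\{-1,0,1\}^W$ a *relation* if $\Delta(z)\le\delta$. Applying (b) to the subsets of any $r$ points shows that those points support a relation. A *basis* of a set $E\subset W$ is a maximal subset of $E$ that supports no relation. It has fewer than $r$ points. By maximality, every $x\in E$ has a *representation* $b(x)$: a vector with entries in $\{-1,0,1\}$, supported on the basis, with $\Delta(e_x-b(x))\le\delta$.

▶ **Theorem 7.** *Under (2), every deterministic algorithm for Problem 1 or Problem 2 uses $\Omega(n^{2/(T+4)}/\log n)$ bits, even on streams of length $n^{O(1)}$.*

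**Proof.** Take $N=\lfloor n^{2/(T+4)}\rfloor$; again we may assume $N\ge16$. Suppose that $r=2s+3\le N/(20T\ell)$. We derive a contradiction. Set
$$J=\lceil3rN^{T/2}\rceil,\qquad\delta=1/(3+N^T+J).$$
Then $rJ\le4r^2N^{T/2}\le n/100$. Let $W$ consist of $rJ$ twins of every label, and apply Lemma 6. Both $|W|$ and $1/\delta$ are $n^{O(1)}$.

*Step 1: choose representatives.* From the twins of a label, remove a basis, then a basis of what remains, and so on, $J$ times. Some twin survives, and we identify the label $x$ with this twin. It has $J$ representations $b_1(x),\dots,b_J(x)$, supported on pairwise disjoint sets of its own twins. We now regard $X$ as a subset of $W$.

*Step 2: find a collision.* Choose a maximal family in $\{0,1\}^X$ whose pairwise differences all have $\Delta>\delta$. It has fewer than $2^r$ members. For $A\in\{0,1\}^X$, let $M(A)$ be a member with $\Delta(A-M(A))\le\delta$.

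Apply Lemma 3 to $M$, with $A$ uniform and $r$ in place of $s$. It gives a root $v$, with leaf set $L=L(v)$, such that $F(\{v\}\mid L)\le1/10$.

Draw $A$ uniformly. Then draw $A'$ uniformly among the vectors that have $M(A')=M(A)$ and agree with $A$ outside $L\cup\{v\}$. The vector $A'$ is also uniform, and $\Delta(A-A')\le2\delta$.

Let $\pi$ be the conditional probability that $A_v=1$, given $M(A)$ and the bits outside $L\cup\{v\}$. By (1) and Pinsker's inequality, $\mathbb E\,2(\pi-\frac12)^2\le1/10$. Therefore
$$\Pr[A_v\ne A'_v]=\mathbb E\,2\pi(1-\pi)\ge2/5.$$

*Step 3: shorten the collision.* Fix a basis of $L$, with representations $b(x)$, and put
$$c=\sum_{x\in L}(A_x-A'_x)\,b(x).$$
Each coordinate of $\sum_{x\in L}A_xb(x)$ has variance at most $|L|/4$. The corresponding sum for $A'$ has the same distribution. Comparing both with their common mean gives $\mathbb E\|c\|_1\le r\sqrt{|L|}$.

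By Markov's inequality, $\|c\|_1\le J$ with probability at least $2/3$. We can therefore fix $A,A'$ with $\|c\|_1\le J$ and, exchanging them if necessary, $A_v-A'_v=1$. The triangle inequality gives
$$\Delta(e_v+c)\le(2+|L|)\delta.$$

*Step 4: remove multiplicities.* Replace each term $c_xe_x$ of $c$ by $\operatorname{sign}(c_x)\sum_{i=1}^{|c_x|}b_i(x)$. This turns $e_v+c$ into a vector $z\in\{-1,0,1\}^W$ with $z_v=1$. Its other nonzero entries lie on at most $rJ$ twins of leaves, and
$$\Delta(z)\le(2+|L|+J)\delta<1.$$

Hence some two vectors $y$ and $y+z$ are both possible values of $Z$. Their streams lead to the same state. Continue both streams by deleting the coordinatewise minimum of $y$ and $y+z$, and then inserting the anchors of $v$.

One stream ends with the anchors and $\{x:z_x=-1\}$. The other ends with the anchors and $\{x:z_x=1\}$. Both are sets of at most $n$ distinct points, and the algorithm gives them the same answer, with query $\xi_v$ in Problem 1. This contradicts Lemma 4. ◀

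## 3 An Oracle from Signed Power Sums

We turn to upper bounds. Let $p$ be even and $k\le n\le U^d$, with no restriction on $d$.

### 3.1 Halving the Degree

For an affine function $f$, the sum $\sum_{x\in S}f(x)^p$ is the squared Euclidean norm of
$$y_{S,f}=\sum_{x\in S}f(x)^{p/2}e_x\in\mathbb R^{[U]^d}.$$
This is where we use that the final points are distinct.

Alon, Matias, and Szegedy [4] estimate $\|y\|^2$ within a factor 2, with failure probability $\delta$, from $O(\log(1/\delta))$ sums $\sum_x\sigma(x)y_x$. Each $\sigma$ is a 4-wise independent sign function. As in the sketches of Mahabadi, Razenshteyn, Woodruff, and Zhou [14], linearity lets us choose $f$ after the stream.

▶ **Lemma 8.** *With $O(p(d+1)^{p/2}\log(nU)\log(1/\delta))$ bits, we can estimate $\|y_{S,f}-u\|^2$ within a factor 2, with failure probability at most $\delta$. Here $f$ and $u$ are any affine function and any vector, given after the stream and independent of the random signs.*

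**Proof.** For each $\sigma$, store its $O(d\log U)$-bit seed. For every monomial $\phi$ of degree at most $p/2$, also store $\sum_{x\in S}\sigma(x)\phi(x)$. There are at most $(d+1)^{p/2}$ monomials. Keeping each sum modulo $2nU^{p/2}+1$ determines its final value. Expanding $f^{p/2}$ in monomials then gives the required signed sum for $y_{S,f}-u$. ◀

### 3.2 Finding Witnesses

To recover actual points, we follow Chan's strategy [7] of sampling until one term dominates the sum. Fix $f$, and give $x$ the *weight* $z_x=f(x)^p$. A point $x$ of a sample $R\subset S$ is *isolated* if $z_x>0$ and the other points of $R$ have total weight at most $z_x/8$.

Let $\lambda=\lceil\log n\rceil+9$. A *round* consists of one sample at each rate $2^{-1},\dots,2^{-\lambda}$. Each sample is drawn with its own pairwise independent hash function.

▶ **Lemma 9.** *Let $\beta=(n/k)^{1/p}$. With probability at least $1-\delta$, after $O(k\log n\log(n/\delta))$ rounds, at least one of the following holds for each $t\ge0$:*

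*(a) at least $2k$ points with $|f(x)|>t$ have been isolated;*

*(b) every point of $S$ with $|f(x)|>\beta t$ has been isolated.*

**Proof.** Call the $8k$ heaviest points the *head*, and call the remaining points, if any, the *tail*. Let $\zeta$ be the weight of the tail. Give each point of positive weight the *mass*
$$\mu_x=\min\{1/(8k),\,z_x/\zeta\},$$
interpreted as $1/(8k)$ if $\zeta=0$.

If $\mu_x\ge1/(8n)$, one of our rates $\rho$ lies in $(\mu_x/64,\mu_x/32]$. Condition on $x$ being sampled at this rate. Another head point is sampled with probability at most $1/32$. The other sampled tail points have expected weight at most $z_x/32$, so their weight exceeds $z_x/8$ with probability at most $1/4$. Thus $x$ is isolated in this sample with probability at least $\rho/2\ge\mu_x/128$. In particular, with probability at least $1-\delta/2$, every point of mass $1/(8k)$ is isolated in some round.

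This gives (b) unless some $x$ with $|f(x)|>\beta t$ has smaller mass. In that case $\zeta>8kz_x>8nt^p$. The set $E_t=\{x'\in S:|f(x')|>t\}$ then contains at least $7/8$ of the tail weight, and hence contains the whole head. Its mass is at least $7/8$: either some tail point has mass $1/(8k)$, so that the head has mass 1, or every tail mass equals $z_{x'}/\zeta$.

Suppose that fewer than $2k$ points of $E_t$ have been isolated so far. Discard them, along with all points of mass below $1/(8n)$. Mass at least $1/2$ remains, and at least a $1/\lambda$ fraction of it uses the same rate. A sample isolates at most one point, so the next round isolates a new point of $E_t$ with probability at least $1/(256\lambda)$.

It follows that $O(k\lambda\log(n/\delta))$ rounds give (a), except with probability $\delta/(2n)$. A union bound over the at most $n$ different nonempty sets $E_t$ finishes the proof. ◀

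## 4 Applications

### 4.1 Kernels and Width

Let $\mathcal F$ be the family of functions $2\xi\cdot x-c$, where $\xi\in\mathbb Z^d$, $\|\xi\|_\infty\le(dU)^d$, and $c$ is an integer with $|c|\le2(dU)^{d+1}$. It has $(dU)^{O(d^2)}$ members.

During the stream, maintain the sketch of Lemma 8 for every sample of Lemma 9. Use $\delta=(dU)^{-Cd^2}$ in both lemmas, for a large constant $C$. At query time, proceed as follows:

1. Set $Q=\emptyset$.
2. For each sample $R$, each $f\in\mathcal F$, and each $x\in[U]^d$ with $f(x)\ne0$, estimate $\|y_{R,f}-f(x)^{p/2}e_x\|^2$.
3. Add $x$ to $Q$ whenever the estimate is at most $f(x)^p/4$.

**Correctness.** With probability at least $2/3$, all estimates are accurate and Lemma 9 holds for every $f\in\mathcal F$. Assume that this is so. If $x\notin R$, the squared norm is at least $f(x)^p$, and $x$ is rejected. If $x$ is isolated, the squared norm is at most $f(x)^p/8$, and $x$ is accepted. Hence $Q\subset S$, and $Q$ contains every isolated point.

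Lemma 9 with $f=1$ and $t=0$ shows that $Q=S$ or $|Q|\ge2k$. In the second case, fix $a,b\le k$ and an integer vector $\xi$ as above. Let $u^+$ be the $a$-th largest and $u^-$ the $b$-th smallest value of $\xi\cdot x$ on $Q$. Take
$$f(x)=2\xi\cdot x-u^+-u^-,\qquad t=u^+-u^-\ge0.$$
Fewer than $2k$ points of $Q$ have $|f|>t$, so $Q$ contains every point of $S$ with $|f|>\beta t$. Therefore at most $a-1$ points of $S$ have $f>\beta t$, and at most $b-1$ have $f<-\beta t$. This proves
$$w_{a,b}(S,\xi)\le\beta\,w_{a,b}(Q,\xi).$$

To extend the inequality to real $\xi$, cut $\mathbb R^d$ by the hyperplanes through the origin orthogonal to differences of grid points. On each resulting closed cone, both sides are linear in $\xi$. The cones are pointed, and by Cramer's rule they are generated by integer vectors with entries of absolute value at most $(dU)^d$. The inequality thus holds everywhere.

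**Analysis.** There are $O(kd^2\log^2n\log(dU))$ samples, and Lemma 8 bounds the space for each.

The output also fits in this space. For a sample $R$, the polynomials of degree at most $p/2$ define a subspace of $\mathbb R^R$ of dimension at most $(d+1)^{p/2}$. If $x$ is accepted from $R$, the subspace contains a unit vector whose squared $x$-coordinate is at least $2/3$. The orthogonal projection onto the subspace then has diagonal entry at least $2/3$ at $x$. Taking the trace shows that $R$ contributes at most $\frac32(d+1)^{p/2}$ points.

▶ **Theorem 10.** *For every even $p$ and $k\le n\le U^d$, a randomized algorithm maintains a $k$-robust kernel with factor $(n/k)^{1/p}$ using $O(kp(d+1)^{p/2+4}\log^5(ndU))$ bits.*

We can now compare the upper and lower bounds.

▶ **Corollary 11.** *Let $(\log n)^{\omega(1)}\le d\le n^{o(1)}$ and $U=n^2$, and fix a real $p\ge2$. For Problems 1 and 2 with $\alpha\le n^{1/p+o(1)}$, even on polynomial-length streams,*

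- *deterministic algorithms need $d^{p-o(1)}$ bits, and*
- *randomized algorithms need $d^{p/2-o(1)}$ bits.*

*If $p$ is an even integer, factor $O(n^{1/p})$ is achieved with*

- *$d^{p+o(1)}$ bits deterministically, for both problems, and*
- *$d^{p/2+o(1)}$ bits for Problem 1 and $d^{p/2+4+o(1)}$ bits for Problem 2, with randomization.*

**Proof.** Since $\log\gamma=(\frac12-o(1))\log d$, there is an integer $T=(2/p+o(1))\log n/\log d$ with $\gamma^T\ge\alpha$. Then $T\to\infty$ and $d^{T+2}=n^{2/p+o(1)}\le U$. As $\log n=d^{o(1)}$, Theorems 5 and 7 give the lower bounds.

The deterministic upper bound is the method of [5]. Store the sum over $S$ of every monomial of degree at most $p$, modulo $nU^p+1$. These sums determine $\min_c\big(\sum_{x\in S}(\xi\cdot x-c)^p\big)^{1/p}$ for every $\xi$. This quantity lies between $w(S,\xi)/2$ and $n^{1/p}w(S,\xi)/2$.

For the randomized bound on Problem 1, keep $|S|$ and $\sum_{x\in S}x$, which give the centroid $\bar x$. Apply Lemma 8 with $u=0$ and $f(x)=\xi\cdot(x-\bar x)$. The maximum of $|f|$ on $S$ lies between $w(S,\xi)/2$ and $w(S,\xi)$, so this gives factor $O(n^{1/p})$. For Problem 2, return the width of the kernel from Theorem 10 with $k=1$. ◀

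### 4.2 The Cost of Outliers

A robust kernel must report all of the $k$ most extreme points when they are far above the rest. The tree of Section 2 hides $k$ such points as easily as one.

▶ **Theorem 12.** *Under (2), for $1\le k\le n/2$, every randomized algorithm that maintains a $k$-robust kernel with factor $\alpha$ uses $\Omega(k(n/k)^{1/T}/\log n)$ bits, even on streams of length $O(n^3)$.*

**Proof.** Take $N=\lfloor(n/(2k))^{1/T}\rfloor$. If $N<16$, it suffices to prove an $\Omega(k)$ bound. That bound holds because a random subset of $k$ fixed points must be reported in full.

Otherwise, use $k$ twins per label, and let a uniform $A_x\in\{0,1\}^k$ specify which twins of $x$ are inserted. Run the three phases from the proof of Theorem 5. At most $kN^T+2d\le n$ points remain.

Suppose that $a\ge1$ twins of the root are present. Then $w_{a,1}(S,\xi_v)=h^*$. A kernel $Q$ that missed one of them would have $w_{a,1}(Q,\xi_v)\le\ell-1<h^*/\alpha$. A correct output therefore determines all $k$ bits of $A_v$.

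By (1) and Fano's inequality, $\mathbb E_vF(\{v\}\mid L(v))=\Omega(k)$. Lemma 3 gives $s=\Omega(kN/(T\ell))$. ◀

▶ **Corollary 13.** *Let $(\log n)^{\omega(1)}\le d\le n^{o(1)}$, $U=n^2$, and $1\le k\le n/2$, and fix an integer $T\ge1$. The randomized space complexity of maintaining a $k$-robust kernel with factor $(\sqrt d/\log^3n)^T$ is $k(n/k)^{1/T}n^{\pm o(1)}$ bits. For Problems 1 and 2 with the same factor, it is $n^{1/T\pm o(1)}$ bits.*

**Proof.** The lower bounds are Theorems 12 and 5. For the upper bounds, apply Theorem 10 with the smallest even $p\ge\log(n/k)/(T\log\gamma)$. Then $(n/k)^{1/p}\le\gamma^T$ and $(d+1)^{p/2}\le(n/k)^{1/T}n^{o(1)}$. Taking $k=1$ solves Problems 1 and 2. ◀

## References

1. P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. *J. ACM*, 51(4):606–635, 2004.
2. P. K. Agarwal, S. Har-Peled, and H. Yu. Robust shape fitting via peeling and grating coresets. *Discrete Comput. Geom.*, 39:38–58, 2008.
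3. P. K. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. *Algorithmica*, 72(1), 2015.
4. N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58(1):137–147, 1999.
5. A. Andoni and H. L. Nguyen. Width of points in the streaming model. In *Proc. SODA*, pages 447–452, 2012.
6. A. Blasiak, R. Kleinberg, and E. Lubetzky. Broadcasting with side information: Bounding and approximating the broadcast rate. *IEEE Trans. Inf. Theory*, 59(9), 2013.
7. T. M. Chan. Dynamic streaming algorithms for ε-kernels. In *Proc. SoCG*, article 27, 2016.
8. S. Ganguly. Lower bounds on frequency estimation of data streams. In *Proc. CSR*, 2008.
9. K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. In *Proc. CCC*, 2019.
10. Jiang, Liu, and Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, April 2026.
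11. S. Khanna, A. Padaki, K. Singal, and E. Waingarten. A polynomial space lower bound for diameter estimation in dynamic streams. arXiv:2510.04918, 2025.
12. Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *Proc. STOC*, pages 174–183, 2014.
13. Y. Li, R. Wang, and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM J. Comput.*, 2021. arXiv:1904.05543.
14. S. Mahabadi, I. Razenshteyn, D. P. Woodruff, and S. Zhou. Non-adaptive adaptive sampling on turnstile streams. In *Proc. STOC*, 2020. arXiv:2004.10969.
15. A. Padaki, K. Singal, and E. Waingarten. A near-optimal space lower bound for Euclidean diameter estimation in dynamic streams. arXiv:2609.19089, 2026.
16. D. P. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. In *Proc. FOCS*, 2022. arXiv:2204.03790.
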